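# Nearly Minimax Estimation of Kullback-Leibler Divergence Using Reversible Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja's kernel estimator of the Kullback-Leibler (KL) divergence, KKLE, maximizes the Donsker-Varadhan objective over a ball of radius $M$ in a Reproducing Kernel Hilbert Space (RKHS). It is consistent, but the consistency theorem does not say how many samples are needed. We construct an estimator that replaces the maximization by reversible random walks. We bound its error for every bounded kernel and every pair of distributions with finite divergence. When the log density ratio is bounded and lies in the ball, the error from $n$ samples is $O(n^{-1/2}+M^2/n)$, with no dependence on the dimension and no knowledge of $M$. In contrast, KKLE has worst-case error of order at least $M/\sqrt n$ for $M\le\sqrt n$, whatever radius it is given. We also show that our dependence on the two sample sizes, the radius and the largest density ratio is minimax optimal up to logarithmic factors.

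## I. Introduction

Feature selection, two-sample testing and representation learning all call for the KL divergence between distributions that are known only through samples. Densities are hard to estimate in high dimension, so it is natural to model only their ratio.

Ahuja [1] did this with the Kernel KL divergence estimator (KKLE), a kernel counterpart of the neural estimator MINE [2]. A closely related estimator appears in [3]. KKLE has two steps:

- Write the divergence as the supremum of the Donsker-Varadhan (DV) objective [4].
- Maximize the empirical objective over an RKHS ball of radius $M$.

The main theorem of [1] assumes a compact sample space and a smooth log density ratio. It states that, for each tolerance, some kernel brings KKLE within that tolerance once the samples are large enough.

Several quantitative results are known for related estimators. Variational estimators attain the rate $n^{-1/2}$ over a fixed class of small entropy [5], in a well-specified RKHS model [6], and over a fixed Barron ball [7]. Other bounds use covering numbers [8], a source condition [9], or smoothness measured against the dimension [10], [11]. These works do not identify the optimal dependence on the size of the ball, although the ball must grow if the approximation error is to vanish. The closest results of that kind are the minimax rates on finite alphabets [12], [13].

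We propose the Reversible Kernel KL Estimator (RKLE). With $n$ samples from $\mathbb P$ and $m$ from $\mathbb Q$, we prove the following.

- RKLE satisfies an oracle inequality for every pair with finite divergence (Proposition 5, our main result). It gives strong consistency with one fixed kernel and without compactness or smoothness (Proposition 6).
- If $d\mathbb P/d\mathbb Q\le R$ and the log ratio lies in the ball up to an additive constant, the error is at most
$$\frac{\log R}{\sqrt n}+\sqrt{\frac Rm}+M^2\Big(\frac1n+\frac Rm\Big)$$
up to a logarithmic factor (Proposition 7). For a family of kernels that includes the Gaussian kernel on $\mathbb R^d$, no estimator improves on this by more than logarithmic factors in the range where the bound is below one (Proposition 8).
- KKLE does not attain this rate (Proposition 9). For $m=n$, bounded log ratios and $M=n^{1/4}$, its worst-case error is at least of order $n^{-1/4}$, while that of RKLE is $O(n^{-1/2})$.

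The construction borrows several ideas. The walk uses Barker's acceptance rule [14]. It resembles the scalar up-and-down designs of [15], whose stationary laws under a logistic response are built from discrete normals. Its analysis uses the forward and backward martingale argument of [16]. Multiplying independently fitted predictors is the idea of double cross-fitting [17], and we use the Poisson estimator of an exponential (see [18]). Decomposing a divergence over class priors is done in [19] and [10]. Kong and Valiant [20] showed, for linear models, that the optimal loss can be easier to estimate than the predictor. Our minimax lower bound follows the moment matching method of [21], [12], [13].

## II. Problem Formulation and Approach

We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_m\sim\mathbb Q$ on a measurable space $\Omega$, with $n_0=\min(n,m)\ge2$. We assume $\mathsf{KL}=\mathsf{KL}(\mathbb P\,\|\,\mathbb Q)<\infty$ and write $r=d\mathbb P/d\mathbb Q$ and $T^*=\log r$. The kernel $k$ is measurable, satisfies $k(z,z)\le1$, and has a separable RKHS $\mathcal H$.

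We write $\sigma(x)=1/(1+e^{-x})$, and $\mathrm{kl}$ for the KL divergence between Bernoulli laws. The root mean square of a random variable is $\|\cdot\|_2$. The letter $C$ denotes an absolute constant that may change between occurrences.

### A. Donsker-Varadhan Representation

For bounded measurable $T$, let $\mathsf{DV}(T)=\mathbb E_{\mathbb P}[T]-\log\mathbb E_{\mathbb Q}[e^T]$. The representation [4] states that
$$\mathsf{KL}=\sup_T\mathsf{DV}(T).\tag{1}$$
On $\mathbb R^d$, bounded continuous $T$ suffice. Define
$$\mathsf{KL}_M=\sup_{\|T\|_{\mathcal H}\le M}\mathsf{DV}(T),\qquad \Delta(\lambda)=\inf_{M\ge1}\big\{\mathsf{KL}-\mathsf{KL}_M+\lambda M^2\big\}.$$
The gap $\mathsf{KL}-\mathsf{KL}_M$ is the approximation error considered in [1]. The function $\Delta$ is nondecreasing, $\Delta(\lambda)\ge\lambda$, and $\Delta(x\lambda)\le x\Delta(\lambda)$ for $x\ge1$.

### B. KKLE

KKLE with radius $M$ is
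$$\widehat{\mathsf{KL}}_M=\sup_{\|T\|_{\mathcal H}\le M}\Big[\frac1n\sum_iT(X_i)-\log\frac1m\sum_je^{T(Y_j)}\Big].$$

*1) Limitations of KKLE:* The argument in [1] applies a uniform law of large numbers to the functions $e^T$, whose range is exponential in $M$. A sharper analysis cannot remove a second difficulty. The supremum fits the noise in the samples, which can inflate the estimate by order $M/\sqrt n$ even when $\mathbb P=\mathbb Q$.

### C. RKLE: KL Divergence Estimation by Reversible Walks

We use the kernel $\tilde k=(1+k)/2$, with RKHS $\tilde{\mathcal H}$ and norm $\|\cdot\|$. For $T\in\mathcal H$ and a constant $x$,
$$\|T+x\|^2\le2\|T\|_{\mathcal H}^2+2x^2.\tag{2}$$
Put $\kappa(z)=\tilde k(z,z)/2\le1/2$.

We first work with labelled data. Let $(Z_t,S_t)$ be i.i.d., with $Z_t\sim\mu$, $S_t\in\{-1,1\}$ and $p(z)=\Pr(S_t=1\mid Z_t=z)$. The prior $w=\int p\,d\mu\in(0,1)$ is known, and $o=\sigma^{-1}(w)$. For $h\in\tilde{\mathcal H}$ and $\ell>0$, define
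$$p_h=\sigma(o+h),\qquad \mathcal E(h)=\int\mathrm{kl}(p,p_h)\,d\mu,\qquad \epsilon(\ell)=\inf_{h}\Big\{\mathcal E(h)+\frac{1+\|h\|^2}{\ell}\Big\}.$$
Then $\epsilon$ is nonincreasing, $\epsilon(\ell)\ge1/\ell$, and $\epsilon(\ell/x)\le x\epsilon(\ell)$ for $x\ge1$.

*1) A single walk:* The basic routine is a randomized kernel perceptron with a Gaussian starting point.

> **Algorithm 1: A walk of length $\ell$**
>
> **Input:** $(Z_t,S_t)$, $t=1,\dots,\ell$.
>
> 1. Set $T_0=o+G$, where $G$ is an independent centered Gaussian process with covariance $\tilde k$.
> 2. For $t=1,\dots,\ell$, set $\xi_t=S_t$ with probability $\sigma(-S_tT_{t-1}(Z_t)-\kappa(Z_t))$ and $\xi_t=0$ otherwise. Set $T_t=T_{t-1}+\xi_t\tilde k(Z_t,\cdot)$.
> 3. Put $a_t=\sigma(T_t-\kappa)$ and $b_t=\sigma(-T_t-\kappa)$.
>
> **Output:** the functions $a=\frac1{2\ell}\sum_{t=1}^\ell(a_{t-1}+a_t)$ and $b=\frac1{2\ell}\sum_{t=1}^\ell(b_{t-1}+b_t)$.

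Formally, fix an orthonormal basis $(\varphi_i)$ of $\tilde{\mathcal H}$. The state is a real sequence $\theta$, which represents $T_\theta=o+\sum_i\theta_i\varphi_i$. A divergent series is read as zero. The initial coordinates are independent standard normals, and step $t$ adds $\xi_t(\varphi_i(Z_t))_i$. At each fixed point the series converges almost surely, and square summable shifts preserve convergence. By Fubini's theorem, the update in Algorithm 1 therefore holds almost surely at all sample points and $\mu$-almost everywhere.

For the analysis we fix $h\in\tilde{\mathcal H}$ and introduce a *reference law*, with expectation $\mathbb E_h$. Under this law the labels follow $p_h$ instead of $p$, and the walk starts at $o+h+G$.

**Proposition 1.** For every bounded measurable $g$,
$$\mathbb E_h\exp\Big(\ell\int\big[(1-p_h)\,a\,(1-e^{-g})-p_h\,b\,(e^g-1)\big]d\mu\Big)\le1.\tag{3}$$

*Proof.* Let $\mathcal N_h$ be the reference law of $\theta_0$. Fix $z$, and let $\theta'=\theta+(\varphi_i(z))_i$ and $y=T_{\theta'}(z)-\kappa(z)=T_\theta(z)+\kappa(z)$. By the Cameron-Martin formula, the image of $\mathcal N_h$ under this shift has density $e^{y-o-h(z)}$ with respect to $\mathcal N_h(d\theta')$.

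Given $Z_1=z$, upward moves have measure $\mathcal N_h(d\theta)\,p_h(z)\sigma(-y)$. In terms of the endpoint $\theta'$, this is
$$\mathcal N_h(d\theta')\,e^{y-o-h(z)}p_h(z)\,\sigma(-y)=\mathcal N_h(d\theta')\,(1-p_h(z))\,\sigma(y).$$
The right side is the measure of downward moves from $\theta'$. Rejected moves leave the state unchanged. Hence $(\theta_0,Z_1,\xi_1,\theta_1)$ and $(\theta_1,Z_1,-\xi_1,\theta_0)$ have the same law. The walk is therefore stationary. By the Markov property, the law of its path is unchanged when time is reversed and every $\xi_t$ changes sign.

Now put
$$V_t=\int\big[p_hb_t(e^g-1)+(1-p_h)a_t(e^{-g}-1)\big]d\mu,\qquad A=\sum_{t=1}^\ell\xi_tg(Z_t).$$
Given the past, $e^{\xi_tg(Z_t)}$ has mean $1+V_{t-1}\le e^{V_{t-1}}$. Thus $\mathbb E_h\exp(A-\sum_{t=0}^{\ell-1}V_t)\le1$. Time reversal gives $\mathbb E_h\exp(-A-\sum_{t=1}^{\ell}V_t)\le1$. By Cauchy-Schwarz, $\mathbb E_h\exp(-\frac12\sum_{t=1}^\ell(V_{t-1}+V_t))\le1$, which is (3). $\blacksquare$

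We call $u=(1-p)a-pb$ the *residual* of the walk. It satisfies $|u|\le1$, but it need not be small. We show next that, under the true law, the residuals of independent walks are nearly orthogonal.

**Proposition 2.**

- A walk of length $\ell$ satisfies $\mathbb E\int a\,d\mu\le6w+8\epsilon(\ell)$.
- Let $u,u'$ be the residuals of independent walks of lengths at least $\ell$. For every fixed measurable $\phi$ with $|\phi|\le1$,
$$\Big\|\int\phi\,u\,u'\,d\mu\Big\|_2\le C\Big(\sqrt{w/\ell}+\epsilon(\ell)\Big).\tag{4}$$

*Proof.* Consider a walk of length $\ell$. Fix $h$ and put $\epsilon_h=\mathcal E(h)+(1+\|h\|^2)/\ell$. The walk is a function of its initial state, its data and independent uniform variables. The KL divergence of the true law of these inputs from their reference law is $\|h\|^2/2+\ell\mathcal E(h)\le\ell\epsilon_h$. Applying (1) to these two laws gives, for every bounded function $F$ of the inputs,
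$$\mathbb EF\le\ell\epsilon_h+\log\mathbb E_he^F.\tag{5}$$

Take $g=\log2$ in (3), and let $F$ be the exponent. Then (5) gives $\frac12\mathbb E\int(1-p_h)a\,d\mu\le\epsilon_h+\int p_h\,d\mu$. Hence $\mathbb E\int a\,d\mu\le2\epsilon_h+3\int p_h\,d\mu$. Moreover,
$$p_h\le2p+2(\sqrt p-\sqrt{p_h})^2\le2p+2\,\mathrm{kl}(p,p_h).$$
Integrating this and taking the infimum over $h$ proves the first claim.

For the second claim, let $u_h=(1-p_h)a-p_hb$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. For bounded $v$, take $g=\operatorname{arsinh}v$. Then $1-e^{-g}\ge v-v^2/2$ and $e^g-1\le v+v^2/2$, so (3) gives
$$\mathbb E_h\exp(\ell\langle v,u_h\rangle)\le\exp(\ell\|v\|_\mu^2/2).$$
Since $|u_h|\le1$, this extends by continuity to all $v\in L^2(\mu)$.

Let $v_1,\dots,v_s$ be orthonormal. Substitute $v=(2\ell)^{-1/2}\sum_i\zeta_iv_i$ and average over independent standard normals $\zeta_i$. The result is
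$$\mathbb E_h\exp\Big(\frac\ell4\sum_{i\le s}\langle v_i,u_h\rangle^2\Big)\le2^{s/2}.$$
By (5), $\mathbb E\sum_i\langle v_i,u_h\rangle^2\le4\epsilon_h+2s/\ell$. Also $u-u_h=(p_h-p)(a+b)$ and $a+b\le1$, so Pinsker's inequality gives $\|u-u_h\|_\mu^2\le\mathcal E(h)/2$. Combining the two bounds and taking the infimum over $h$,
$$\mathbb E\sum_{i\le s}\langle v_i,u\rangle^2\le9\epsilon(\ell)+4s/\ell.\tag{6}$$

Let $\Sigma$ be the positive integral operator with kernel $\Sigma(z,z')=\mathbb E[u(z)u(z')]$, and let $\beta_i$ be its eigenvalues. Applying (6) to the eigenvectors with $\beta_i>4/\ell$ gives $\sum_i(\beta_i-4/\ell)_+\le9\epsilon(\ell)$. Since $u^2\le|u|\le a+p$, the first claim gives $\sum_i\beta_i\le7w+8\epsilon(\ell)$. Writing $\beta_i=(\beta_i-4/\ell)_++\min(\beta_i,4/\ell)$, we bound the Hilbert-Schmidt norm:
$$\|\Sigma\|_{\mathrm{HS}}\le9\epsilon(\ell)+\sqrt{\frac{4(7w+8\epsilon(\ell))}{\ell}}\le C\Big(\sqrt{w/\ell}+\epsilon(\ell)\Big).$$
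The right side is nonincreasing in $\ell$, so it also covers longer walks. If $\Sigma'$ is the operator for $u'$, independence gives
$$\mathbb E\Big(\int\phi uu'\,d\mu\Big)^2=\iint\phi(z)\phi(z')\Sigma(z,z')\Sigma'(z,z')\,d\mu\,d\mu\le\|\Sigma\|_{\mathrm{HS}}\|\Sigma'\|_{\mathrm{HS}}.$$
This proves (4). $\blacksquare$

*2) Combining walks:* We now estimate $\int f(p)\,d\mu$ in such a way that the bias contains only products of independent residuals. Let $f$ be real, infinitely differentiable and $2\pi$-periodic, with Fourier coefficients $f_\omega$. For $q\in[0,1]^J$, define
$$B(q)=\sum_{|\omega|\le J}f_\omega\sum_{s=0}^Je^{-\nu_\omega}\frac{\nu_\omega^s}{s!}\prod_{j=1}^s\Big(1+\frac{\mathrm i\,\omega q_j}{\nu_\omega}\Big),\qquad\nu_\omega=1+\omega^2.$$
This polynomial is real and affine in each coordinate. The constants in the next two propositions depend on $f$, but we will use only two fixed functions $f$.

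**Proposition 3.** On $[0,1]^J$ we have $|B|\le C$, $|\partial_jB|\le Cj^{-8}$ and $|\partial_j\partial_lB|\le C(jl)^{-4}$. For $x\in[0,1]$ we have $|B(x,\dots,x)-f(x)|\le CJ^{-8}$.

*Proof.* Each factor in the product, and its derivative, has modulus at most $1+1/\nu_\omega$. So the terms with $s\ge j\ge1$, whether differentiated or not, contribute at most
$$\sum_\omega|f_\omega|\sum_{s\ge j}e^{-\nu_\omega}\frac{(\nu_\omega+1)^s}{s!}\le Cj^{-8}\sum_\omega|f_\omega|\nu_\omega^8\le Cj^{-8}.$$
We used Markov's inequality for the eighth moment of a Poisson variable, and then the rapid decay of $f_\omega$. Only terms with $s\ge j$ involve $q_j$, and $\max(j,l)^{-8}\le(jl)^{-4}$. This gives the first three bounds.

On the diagonal, the sum over all $s\ge0$ equals $e^{\mathrm i\omega x}$. Omitting $s>J$ and $|\omega|>J$ changes the total by at most $CJ^{-8}$. $\blacksquare$

> **Algorithm 2: Estimating $\int f(p)\,d\mu$**
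>
> **Input:** $N\ge16$ labelled points. Put $J=\lfloor\sqrt N/2\rfloor$.
>
> 1. For $1\le j,i\le J$, run an independent walk on its own block of $\lceil N/(12i^2j^2)\rceil$ points. Call its output $(a_{ji},b_{ji})$.
> 2. Put $\gamma_{ji}=1-a_{ji}-b_{ji}$, $\Gamma_{ji}=\prod_{i'<i}\gamma_{ji'}$ and $q_j=\sum_{i=1}^J\Gamma_{ji}a_{ji}$.
> 3. Put $\Psi(z,s)=B(q(z))+\sum_j\partial_jB(q(z))\big(\mathbf 1\{s=1\}-q_j(z)\big)$.
>
> **Output:** the average $\hat F$ of $\Psi$ over the unused points.

The blocks use at most $N(\pi^2/6)^2/12+J^2<N/2$ points.

**Proposition 4.** If $f(0)=0$, then $\big\|\hat F-\int f(p)\,d\mu\big\|_2\le C\big(\sqrt{w/N}+\epsilon(N)\big)$.

*Proof.* We have $1-a_t-b_t=\sigma(T_t+\kappa)-\sigma(T_t-\kappa)\in[0,1/4]$, so $0\le\Gamma_{ji}\le4^{1-i}$. The map $F_{ji}(x)=a_{ji}+\gamma_{ji}x$ sends $[0,1]$ into itself and satisfies $F_{ji}(x)-p=u_{ji}+\gamma_{ji}(x-p)$. Since $q_j=F_{j1}\circ\dots\circ F_{jJ}(0)$, we get $q_j\in[0,1]$ and
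$$q_j-p=\sum_{i=1}^J\Gamma_{ji}u_{ji}-\Gamma_{j,J+1}\,p.\tag{7}$$
Throughout the proof we use $J^{-8}+4^{-J}\le C/N\le C\epsilon(N)$.

First consider the fluctuation of $\hat F$ given the walks. Proposition 3 and $f(0)=0$ give $|\Psi|\le C$ and
$$|\Psi|\le CJ^{-8}+C\sum_jj^{-8}\big(q_j+\mathbf 1\{s=1\}\big).$$
By Proposition 2, $\mathbb E\int q_j\,d\mu\le\sum_i4^{1-i}(6w+96\,i^2j^2\epsilon(N))$. Thus $\mathbb E\Psi^2\le C(w+\epsilon(N))$ at an unused point. At least $N/2$ points are unused, so $\hat F$ differs from its conditional mean by at most $C(\sqrt{w/N}+\epsilon(N))$ in root mean square.

Next, let $\mathbf p=(p,\dots,p)$. By Taylor's formula and $\partial_j^2B=0$, the conditional mean is
$$\int\big[B(q)+\nabla B(q)\cdot(\mathbf p-q)\big]d\mu=\int B(\mathbf p)\,d\mu-\sum_{j\ne l}\int\phi_{jl}\,(q_j-p)(q_l-p)\,d\mu,$$
where $\phi_{jl}=\int_0^1(1-t)\,\partial_j\partial_lB(q+t(\mathbf p-q))\,dt$. The first integral on the right is within $CJ^{-8}$ of $\int f(p)\,d\mu$. We have $|\phi_{jl}|\le C(jl)^{-4}$. Because $B$ is affine in each coordinate, $\phi_{jl}$ involves neither $q_j$ nor $q_l$.

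By (7), the sum over $j\ne l$ is within $C4^{-J}$ of
$$\sum_{j\ne l}\sum_{i,i'}\int\big(\phi_{jl}\Gamma_{ji}\Gamma_{li'}\big)\,u_{ji}\,u_{li'}\,d\mu.$$
The factor in parentheses is determined by the walks other than $(j,i)$ and $(l,i')$. Condition on those other walks. The two remaining walks are independent and have lengths at least $N/(12(iji'l)^2)$. By (4), the root mean square of the corresponding term is at most
$$C(jl)^{-4}4^{-i-i'}(iji'l)^2\Big(\sqrt{w/N}+\epsilon(N)\Big).$$
These coefficients are summable, and Minkowski's inequality finishes the proof. $\blacksquare$

*3) From labels to KL divergence:* Let $\Phi$ be the distribution function of a fixed symmetric, infinitely differentiable density supported in $[-1/2,1/2]$. Put $\chi(t)=\int_{t-1/2}^{t+1/2}\Phi(x)\,dx$. Then $\chi$ is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and $\chi(-t)=1-\chi(t)$. For integers $L,L'\ge1$, let
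$$\psi(t)=\sum_{c=0}^L\chi(t-c)-\sum_{c=1}^{L'}\chi(-t-c)-\frac12.$$
We have $\psi(0)=0$ and $\psi'(t)=\Phi(t+L'+\frac12)-\Phi(t-L-\frac12)$. This derivative lies in $[0,1]$ and equals $1$ on $[-L',L]$. Therefore
$$|\psi(t)-t|\le(t-L)_++(-L'-t)_+.\tag{8}$$

It remains to estimate the numbers $I_c^\pm=\mathbb E_{\mathbb P}[\chi(\pm T^*-c)]\in[0,1]$. Each comes from a labelled problem with prior $w=\sigma(-c)$.

- For $I_c^+$, a point with label $1$ is drawn from $\mathbb P$ and a point with label $-1$ from $\mathbb Q$. Put $\alpha=w$ and $f^+(x)=x\,\chi(\sigma^{-1}(x))$.
- For $I_c^-$, the roles of $\mathbb P$ and $\mathbb Q$ are exchanged. Put $\alpha=1-w$ and $f^-(x)=(1-x)\,\chi(\sigma^{-1}(x))$.

In both cases $\mu=\alpha\mathbb P+(1-\alpha)\mathbb Q$ and $o=-c$. Bayes' rule gives
$$p=\sigma(\pm T^*-c),\qquad I_c^\pm=\frac1\alpha\int f^\pm(p)\,d\mu.$$
The functions $f^\pm$ vanish near $0$ and are affine near $1$. We fix smooth $2\pi$-periodic extensions of them.

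> **Algorithm 3: RKLE**
>
> **Input:** the two samples, and integers $L\ge1$ and $1\le L'\le\lceil\log n_0\rceil$. The default is $L'=\lceil\log n_0\rceil$.
>
> For each of $I_0^+,\dots,I_L^+,I_1^-,\dots,I_{L'}^-$, starting again from the full samples:
>
> 1. Put $N=\lfloor\frac12\min\{n/\alpha,\,m/(1-\alpha)\}\rfloor$ and draw $N$ independent labels with prior $w$. Attach to each label the next point of the appropriate sample.
> 2. If $N<16$ or a sample runs out, set $\hat I_c^\pm=0$. Otherwise run Algorithm 2 with $f^\pm$, and let $\hat I_c^\pm$ be the projection of $\hat F/\alpha$ onto $[0,1]$.
>
> **Output:** $\widehat{\mathsf{KL}}=\sum_{c=0}^L\hat I_c^+-\sum_{c=1}^{L'}\hat I_c^--\frac12$.

The algorithm has no radius, penalty or step size to tune.

### D. Analyzing the Consistency of RKLE

**Proposition 5 (Main result).** Let $\Delta=\Delta(1/n+e^L/m)$. For every pair with finite divergence,
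$$\begin{aligned}\|\widehat{\mathsf{KL}}-\mathsf{KL}\|_2\le{}&C\Big[\frac L{\sqrt n}+\sqrt{\frac{e^L}m}+\Delta\cdot\Big(L+\min\big\{L',\log(e+1/\Delta)\big\}\Big)\Big]\\&+\mathbb E_{\mathbb P}(T^*-L)_++\mathbb E_{\mathbb P}(-L'-T^*)_+.\end{aligned}\tag{9}$$
The last term is at most $e^{-L'}$.

*Proof.* By (8), the last two terms bound $|\mathbb E_{\mathbb P}\psi(T^*)-\mathsf{KL}|$. The last term equals $\int_{L'}^\infty\mathbb P(r<e^{-t})\,dt\le e^{-L'}$. It remains to bound the errors of the $\hat I_c^\pm$ and add them by Minkowski's inequality.

We begin with the default value $0$. If $N<16$, then $n_0<32$, and the error is at most $1\le32/n_0$. Otherwise, extend both samples to infinite i.i.d. sequences, so that the $N$ labelled points are exactly i.i.d. The numbers of points requested from the two samples are binomial, with means at most $n/2$ and $m/2$. By Chernoff's bound, a sample runs out with probability at most $2e^{-n_0/6}$. This adds at most $C/n_0$ to the root mean square error. Apart from this term we may apply Proposition 4, since the projection cannot increase the error.

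Next we bound $\epsilon(N)$. Let $M\ge1$ and $\|T\|_{\mathcal H}\le M$. Put $\bar T=T-\log\mathbb E_{\mathbb Q}e^T$ and $d\mathbb Q_T=e^{\bar T}d\mathbb Q$. Since $|T|\le M$, (2) gives $\|\bar T\|^2\le4M^2$. Replacing $\mathbb P$ by $\mathbb Q_T$ in the labelled problem changes the posterior from $p$ to $p_h$, where $h=\pm\bar T$.

Consider the KL divergence of the original law of $(Z,S)$ from this modified law. Conditioning on the label shows that it equals $\alpha\,\mathsf{KL}(\mathbb P\,\|\,\mathbb Q_T)=\alpha(\mathsf{KL}-\mathsf{DV}(T))$. Conditioning on the point shows that it is at least $\mathcal E(h)$. Optimizing over $T$ and $M$ gives
$$\epsilon(N)/\alpha\le5\,\Delta\big(1/(\alpha N)\big).\tag{10}$$

For $I_c^+$ we have $\alpha=w$ and $\alpha N\ge\frac14\min(n,me^{-c})$. Proposition 4 and (10) give
$$\|\hat I_c^+-I_c^+\|_2\le C\Big(\sqrt{1/n+e^c/m}+\Delta\Big).$$
The sum over $0\le c\le L$ is at most $C(L/\sqrt n+\sqrt{e^L/m}+L\Delta)$.

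For $I_c^-$ we have $\alpha\ge1/2$ and $N\ge n_0/4$, so (10) gives $\epsilon(N)\le C\Delta$. We may also take $h=0$ in the definition of $\epsilon(N)$. Then $\mathcal E(0)$ is the mutual information between the point and its label. It is at most the entropy of the label, which is at most $Ce^{-c/2}$. Hence
$$\|\hat I_c^--I_c^-\|_2\le C\Big(\frac{e^{-c/2}}{\sqrt{n_0}}+\frac1{n_0}+\min\{\Delta,e^{-c/2}\}\Big).$$
Because $L'\le\lceil\log n_0\rceil$, the sum over $1\le c\le L'$ is at most $Cn_0^{-1/2}+C\Delta\min\{L',\log(e+1/\Delta)\}$. This proves (9). $\blacksquare$

We now derive an almost sure statement.

**Definition 1.** A sequence of estimates is *strongly consistent to tolerance* $\eta\ge0$ if the upper limit of its absolute error, as $n_0\to\infty$, is almost surely at most $\eta$.

Split the first $n_0$ points of each sample into $U=\lceil16\log n_0\rceil$ groups of size $\lfloor n_0/U\rfloor$. The *median RKLE* is the median of the $U$ resulting estimates, each computed with the default $L'$.

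**Proposition 6.** Let $k$ be a fixed Gaussian kernel on $\mathbb R^d$, and fix $L$. For every pair with finite divergence, the median RKLE is strongly consistent to tolerance $2\,\mathbb E_{\mathbb P}(T^*-L)_+$. This tolerance is zero if $r\le e^L$, and it always tends to zero as $L\to\infty$.

*Proof.* The Gaussian RKHS is uniformly dense in the continuous functions vanishing at infinity [22]. Every bounded continuous function is a bounded pointwise limit of such functions. Thus (1) and dominated convergence give $\mathsf{KL}_M\to\mathsf{KL}$ as $M\to\infty$, and so $\Delta(\lambda)\to0$ as $\lambda\to0$.

Let $\delta_{n_0}$ be the right side of (9) for one group. Then $\delta_{n_0}\to\mathbb E_{\mathbb P}(T^*-L)_+$. Each group errs by more than $2\delta_{n_0}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-U/8}\le n_0^{-2}$. The Borel-Cantelli lemma gives the claimed consistency. The tolerance tends to zero because $T^*$ is $\mathbb P$-integrable. $\blacksquare$

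### E. Convergence and Complexity

For $M\ge1$ and $R\ge e$, let $\mathcal C(M,R)$ be the set of pairs with $r\le R$ and $r\propto e^T$ for some $\|T\|_{\mathcal H}\le M$. The distribution $\mathbb Q$ is otherwise arbitrary. Put $\lambda=1/n+R/m$.

**Proposition 7.** With $L=\lceil\log R\rceil$ and the default $L'$, every pair in $\mathcal C(M,R)$ satisfies
$$\|\widehat{\mathsf{KL}}-\mathsf{KL}\|_2\le C\Big[\frac{\log R}{\sqrt n}+\sqrt{\frac Rm}+\lambda M^2\log(MR)\Big].\tag{11}$$
If also $r\ge1/R$, the choice $L'=\min\{L,\lceil\log n_0\rceil\}$ replaces $\log(MR)$ by $\log R$. For fixed $R$ and $m=n$, the error is then $O(n^{-1/2}+M^2/n)$.

*Proof.* Put $x=\lambda M^2$. In (9) we have $\Delta\le ex$, and in both cases the two tail terms sum to at most $1/n_0$. The second claim follows from $L'\le L$.

For the first claim, the map $y\mapsto y\log(e+1/y)$ is increasing, so it suffices to bound $x\log(e+1/x)$. If $x\ge M^{-4}$, this is at most $Cx\log(MR)$. Otherwise it is at most $Cx^{3/4}=C\sqrt\lambda\,Mx^{1/4}\le C\sqrt\lambda$. $\blacksquare$

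Proposition 5 also gives rates outside the RKHS. Suppose that $m=n$, $|T^*|\le L$ and $\mathsf{KL}-\mathsf{KL}_M=O(M^{-\beta})$. With $L'=L$, the error is $O(n^{-1/2}+n^{-\beta/(\beta+2)})$. The parametric rate therefore holds as soon as $\beta\ge2$, without knowledge of $\beta$ and without any assumption on the spectrum of the kernel.

To run Algorithm 2, we need the Gaussian processes only at the $N$ sample points. Factoring the kernel matrix and drawing $J^2\le N/4$ Gaussian vectors costs $O(N^3)$, which dominates the remaining steps. Given the kernel matrix and the Fourier coefficients of $f^\pm$, RKLE takes $O((L+L')(n+m)^3)$ arithmetic operations. There is no optimization error to account for.

## III. Comparisons

### A. Setup

Our comparisons are worst-case bounds, and we report no simulations. Call a kernel *rich* if there are arbitrarily large finite sets whose kernel matrices have all eigenvalues in $[1/2,2]$. The Gaussian kernel on $\mathbb R^d$ is rich, as widely spaced points show. On such a set, every vector $t$ of values is interpolated by some $T\in\mathcal H$ with
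$$\|T\|_{\mathcal H}^2\le2\sum_it_i^2.\tag{12}$$
In this section $k$ is rich, and all distributions are supported on such sets.

### B. Comparison with All Estimators

**Proposition 8.** There are absolute constants $c_0,M_0>0$ with the following property. If $R\ge e$ and $M\ge\max\{M_0,4\log R\}$, then every estimator $\hat K$, possibly randomized, satisfies
$$\sup_{\mathcal C(M,R)}\mathbb E|\hat K-\mathsf{KL}|\ge c_0\Big[\frac{\log R}{\sqrt n}+\min\Big\{1,\sqrt{\frac Rm}\Big\}+\frac{\min\{1,\lambda M^2\}}{\log^3M}\Big].$$

*Proof.* We use the usual reduction to testing. Take two priors on the class whose data laws are within total variation $1/2$, and two centers at distance $\delta$. Suppose that each prior puts $\mathsf{KL}$ within $\delta/4$ of its own center with probability at least $7/8$. Under one of the priors, $\hat K$ is at least $\delta/2$ from the center with probability at least $1/4$. The risk is therefore at least $\delta/32$.

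*The first two terms.* Use two points, and let $x$ and $y$ be the masses of the first under $\mathbb P$ and $\mathbb Q$. Start from $x=1/2$ and $y=3/(4R)$, and make one of the following changes.

- Increase $x$ by $1/(4\sqrt n)$. Along the way, $\partial_x\mathsf{KL}\ge\log(4R/3-1)\ge\frac12\log R$. The divergence changes by at least $\log R/(8\sqrt n)$.
- Multiply $y$ by $1-t$, where $t=\frac13\min\{1,\sqrt{R/m}\}$. Along the way, $-\partial_y\mathsf{KL}\ge1/(4y)$. The divergence changes by at least $t/4$.

In both cases the $\chi^2$ bound shows that the KL divergence between the data laws is at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. The ratio lies in $[1,R]$ at the first point and in $[1/4,1]$ at the second. By (12), all these pairs belong to $\mathcal C(M,R)$.

*Moment matching.* Put $s=\lfloor M^2/\log M\rfloor$ and $D=\lceil\log_2s\rceil+2$. For $\iota\in\{0,1\}$, let $\Theta_\iota$ be uniform on $\{(2j+\iota)\pi/D:0\le j<D\}$, and let $W^{(\iota)}=1+D^{-2}-\cos\Theta_\iota\in[D^{-2},3]$. Both grids integrate trigonometric polynomials of degree less than $D$ exactly. So the moments of $W^{(0)}$ and $W^{(1)}$ agree below order $D$.

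For $x=\cosh t>1$, we have the identity
$$\prod_{j=0}^{D-1}\Big(x-\cos\frac{(2j+\iota)\pi}D\Big)=2^{1-D}\big(\cosh Dt-(-1)^\iota\big).$$
It gives
$$\Lambda(x):=\mathbb E\log(x-\cos\Theta_1)-\mathbb E\log(x-\cos\Theta_0)=\frac1D\log\frac{\cosh Dt+1}{\cosh Dt-1}>0.$$
If $x\le1+2D^{-2}$, then $Dt\le2$ and $\Lambda(x)\ge1/(2D)$. The same difference with $y\log y$ in place of $\log y$ has derivative $\Lambda(x)$. It vanishes at infinity because the first moments agree. Integrating $\Lambda$ from $1+D^{-2}$ to infinity gives the second of the bounds
$$\big|\mathbb E\log W^{(1)}-\mathbb E\log W^{(0)}\big|\ge\frac1{2D},\qquad\big|\mathbb EW^{(1)}\log W^{(1)}-\mathbb EW^{(0)}\log W^{(0)}\big|\ge\frac1{2D^3}.\tag{13}$$

*The priors.* Use points $z_0,\dots,z_s$. Under prior $\iota$, draw $W_1,\dots,W_s$ independently with the law of $W^{(\iota)}$. We use two constructions for the masses at $z_1,\dots,z_s$.

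- (A) $\mathbb P(z_i)=\rho W_i/3$ and $\mathbb Q(z_i)=\rho$, where $\rho=\min\{D/(8en),\,1/(2s)\}$. Put $\rho'=\rho$.
- (B) $\mathbb Q(z_i)=\rho W_i/3$ and $\mathbb P(z_i)=R\rho/(3D^2)$, where $\rho=\min\{D/(8em),\,1/(2sR)\}$. Put $\rho'=R\rho$.

The remaining mass, at least $1/2$ under each distribution, goes to $z_0$. In both constructions $r\le R$. Apply (12) to $\log r$ in (A) and to $\log(r/R)$ in (B). The squared norm is at most $2s\log^2(3D^2)+2\log^2(2R)$, which is at most $M^2$ if $M_0$ is large. So the priors are supported in $\mathcal C(M,R)$.

The divergence is the sum of $s$ independent terms and the term at $z_0$. Each of the $s$ terms ranges over an interval of length at most $\rho'$. The term at $z_0$ is a Lipschitz function of $(\mathbb P(z_0),\mathbb Q(z_0))\in[1/2,1]^2$, and these masses have the same means under both priors. As the center, take the mean of the sum of the $s$ terms plus the term at $z_0$ evaluated at the mean masses.

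The root mean square deviation from the center is at most $C\sqrt s\,\rho'$. By (13), the two centers differ by at least $s\rho'/(6D^3)$. Since $\sqrt s/D^3\to\infty$ as $M\to\infty$, Chebyshev's inequality gives the required concentration when $M_0$ is large.

*Indistinguishability.* Consider (A). Change the laws of the $W_i$ one at a time, conditioning on the others. The total $\mathbb P$-mass of $\{z_0,z_i\}$ does not depend on $W_i$. Condition also on which observations fall in this set, say $n'\le n$ of them. The count at $z_i$ is then sufficient for $W_i$. It is $\mathrm{Bin}(n',\vartheta)$, where $\vartheta\le2\rho$ is proportional to $W_i$.

For any test $g$ with values in $[0,1]$,
$$\mathbb E\,g(\mathrm{Bin}(n',\vartheta))=\sum_j\binom{n'}j\vartheta^jg_j,$$
where $g_j$ is the $j$th forward difference of $g$ at $0$, so $|g_j|\le2^j$. The terms with $j<D$ have the same mean under both laws of $W_i$. One change therefore costs at most $\sum_{j\ge D}(4en\rho/j)^j\le2^{1-D}$ in total variation. All $s$ changes cost at most $s2^{1-D}\le1/2$. The argument for (B) is the same, with $\mathbb Q$ and $m$ in place of $\mathbb P$ and $n$.

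The risk is thus at least $s\rho'/(192D^3)$. Up to an absolute constant, this is at least $\min\{1,M^2/n\}/\log^3M$ in (A) and $\min\{1,RM^2/m\}/\log^3M$ in (B). Taking the largest of the four bounds completes the proof. $\blacksquare$

Together, Propositions 7 and 8 determine the sample sizes needed for accuracy $\eta<c_0/\log^3M$. Up to factors logarithmic in $M$ and $R$, they are
$$n\asymp\frac{\log^2R}{\eta^2}+\frac{M^2}\eta,\qquad m\asymp\frac R{\eta^2}+\frac{RM^2}\eta.$$
So $M^2$ plays the role that the alphabet size plays in [12], [13].

### C. Comparison with KKLE

**Proposition 9.** Let $m=n$ and $2\le M\le\sqrt n$. For every radius $M'\ge0$, which may depend on $n$ and $M$, some pair in $\mathcal C(M,e)$ with $1/2\le r\le3/2$ satisfies
$$\mathbb E|\widehat{\mathsf{KL}}_{M'}-\mathsf{KL}|\ge\frac M{90\sqrt n}.$$

*Proof.* Suppose first that $M'>M/30$. Let $\mathbb P=\mathbb Q$ be uniform on $4n^2$ points. With probability at least $1/2$, all $2n$ observations are distinct. By (12), the ball then contains a function equal to $M'/\sqrt{2n}$ at every $X_i$ and to $0$ at every $Y_j$. Since $\mathsf{KL}=0$, the risk is at least $M'/(2\sqrt{2n})\ge M/(90\sqrt n)$.

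Now suppose that $M'\le M/30$. Put $s=\lfloor M^2/2\rfloor\ge M^2/4$. Let $\mathbb Q$ be uniform on $2s$ points, with $r=3/2$ on half of them and $r=1/2$ on the rest. By (12) this pair is in $\mathcal C(M,e)$, and $\mathsf{KL}=\frac34\log\frac32-\frac14\log2>0.13$.

By Jensen's inequality, $\widehat{\mathsf{KL}}_{M'}$ is at most $M'$ times the distance in $\mathcal H$ between the two empirical kernel means. The population kernel means have squared distance at most $2\cdot2s\cdot(4s)^{-2}\le M^{-2}$. Each empirical mean is at expected distance at most $n^{-1/2}$ from its population mean. Hence
$$\mathbb E\,\widehat{\mathsf{KL}}_{M'}\le M'(1/M+2/\sqrt n)\le0.1.$$
The risk is at least $0.03\ge M/(90\sqrt n)$. $\blacksquare$

On the same pairs, Proposition 7 bounds the error of RKLE by $C(n^{-1/2}+M^2/n)$.

### D. Explaining RKLE's Performance

Two features account for the improvement.

- The bias of an estimate based on one fitted function contains the square of its noise, so the fit must be strongly regularized. RKLE multiplies independent residuals. It pays the Hilbert-Schmidt norm of their second moment operator instead of its trace, so each walk can remain noisy and take unit steps.
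- With a nonlinear update, such noise would normally create a bias of its own. Under the reference law, reversibility makes the residual exactly centered. Passing to the true law costs the KL divergence in (5), which produces the term $\mathsf{KL}-\mathsf{KL}_M+\lambda M^2$.

## IV. Conclusion

We have strengthened the consistency guarantee for kernel KL estimation to a dimension-free oracle inequality, attained with polynomially many arithmetic operations. For rich kernels, the resulting rate is minimax optimal up to logarithmic factors, and KKLE cannot attain it with any deterministic radius. The logarithmic gap between Propositions 7 and 8 remains open. The lower bounds do not exclude faster rates for a fixed smooth kernel on a fixed compact set. We have made no attempt to optimize the absolute constants.
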